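# Conjunctive Queries with Negation Can Be Harder to Factorize Than All Their Completions

Claude

*Autonomous unpublished manuscript*

## Abstract

A *completion* of a conjunctive query with negation makes some negative atoms positive and deletes the others. For full queries, the largest fractional hypertree width of a completion, $\beta\text{-fhw}$, bounds the exponent of counting the answers. We ask whether it also bounds the cost of representing and enumerating them.

For factorized representations the answer is no, unconditionally. One negative atom can raise the size exponent to $\beta\text{-fhw}+1-\varepsilon$, and never beyond $\beta\text{-fhw}+1$. Enumeration can sometimes avoid this cost. We give a constant-delay algorithm for one negative atom whose preprocessing time is, for some queries, polynomially below the worst-case size of every factorized representation.

Using many negative atoms, we embed $k$-Clique into a query with binary atoms so compactly that inclusion–exclusion over its completions counts $k$-cliques in time $n^{40k/43+O(1)}$. For large $k$, this is faster than using Strassen's algorithm. On these queries, the factorization exponent exceeds $\beta\text{-fhw}$ by an unbounded amount. For unrestricted enumeration algorithms we obtain a reduction: preprocessing exponent $\beta\text{-fhw}$ would give constant-delay enumeration of $k$-cliques after $n^{40k/43+O(1)}$ time.

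## 1 Introduction

Antijoins let a query forbid a pattern as well as require one, and conjunctive queries with negation ($\mathtt{CQ}^\neg$) are the basic language for studying them. We consider full queries

$$Q(\mathbf x_V)\leftarrow\bigwedge_{K\in\mathcal E^+}R_K(\mathbf x_K)\wedge\bigwedge_{N\in\mathcal E^-}\neg R_N(\mathbf x_N).$$

Much of their theory is expressed through *positive completions*. For $S\subseteq\mathcal E^-$, the completion $Q^S$ makes the atoms in $S$ positive and deletes the other negative atoms. Its hypergraph is $\mathcal H^S=(V,\mathcal E^+\cup S)$. Brault-Baron [7] observed that

$$|Q(I)|=\sum_{S\subseteq\mathcal E^-}(-1)^{|S|}\,|Q^S(I)|. \tag{1}$$

The answers can therefore be counted in time $O(|I|^{\beta\text{-fhw}})$, where $\beta\text{-fhw}:=\max_S\mathrm{fhw}(\mathcal H^S)$.

The completions govern other tasks too. If they are all acyclic, then $Q$ has constant-delay enumeration after linear preprocessing [22]. For direct access in a fixed lexicographic order, a self-join-free query is as hard as its hardest completion, up to polylogarithmic factors [8].

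Frisk and Koutris [11] recently used linked lists with skip links to obtain constant delay after $O(|I|^{\mathrm{sfhow}})$ preprocessing. The width $\mathrm{sfhow}$, introduced in [8], makes all completions share one variable order, and so it can exceed $\beta\text{-fhw}$. For cycles with a negative edge, Frisk and Koutris remove this loss by splitting the input and using two orders. They reach exponent $3/2$, which for long cycles is even smaller than the submodular width of the positive cycle. This suggests that the shared order might be the only obstacle to exponent $\beta\text{-fhw}$.

### 1.1 Our Contributions

We study the following question.

> *Once no common variable order is required, can a query with negation still be harder than every one of its completions?*

For factorized representations, which may mix any number of variable orders, the answer is yes. The three results below also show how the question changes for enumeration.

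**One negative atom can cost a full factor of $|I|$ (Theorem 3.1).** For every integer $j\ge2$ and every $\varepsilon>0$, some query with one negative atom has $\beta\text{-fhw}=j$ and needs factorized size $|I|^{j+1-\varepsilon}$. With one negative atom, size $O(|I|^{\beta\text{-fhw}+1})$ always suffices.

**Enumeration can be cheaper than factorization (Theorem 3.2).** For a query with one negative atom, let $w_0$ be the fractional hypertree width with that atom deleted, and $w_1$ the width with it made positive. We achieve constant delay after $O(|I|^{\max\{w_0,w_1+1\}})$ preprocessing. On the queries above with $j\ge3$, this is $O(|I|^j)$, whereas $\mathrm{sfhow}\ge j+1-\varepsilon$.

**Negative edges can encode fast matrix multiplication (Theorem 4.1).** For $k=9L$, we construct a query with binary atoms and $\beta\text{-fhw}\le3L+30$. On an instance of size $\Theta(n^{120/43})$, its answers are the $k$-cliques of any given $n$-vertex graph. Consequently, factorized representations and monotone decision circuits need exponent $3.225L$. Moreover, extending our enumeration bound to exponent $\beta\text{-fhw}$ for all queries would yield constant-delay clique enumeration after $O(n^{40k/43+84})$ preprocessing.

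The circuit lower bounds are unconditional. The last statement is a reduction: we prove no lower bound for unrestricted enumeration algorithms, or for skip-link structures.

## 2 Preliminaries

**Queries.** All queries are full and *safe*, meaning that each variable occurs in a positive atom. The query is fixed, and $|I|$ is the total number of input tuples. We write $t|_X$ for the restriction of a tuple and $\pi_X R$ for the projection of a relation.

**Widths.** The width $\mathrm{fhw}(\mathcal H)$ is the least $w$ such that $\mathcal H$ has a tree decomposition whose bags have fractional edge covers of weight at most $w$. Each elimination order induces a decomposition, and some order attains $\mathrm{fhw}$. The width $\mathrm{sfhow}$ is the least $w$ attained by a single order for all the $\mathcal H^S$.

**Factorized representations.** A *factorized representation* [15] is a circuit whose gates compute nonempty relations. An input gate assigns one value to one variable. A union gate combines children on the same variables, and a product gate combines two children on disjoint variables. The size is the number of wires. Unions may overlap, and no variable order is imposed.

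**Positive queries.** The answers to a positive query have a factorized representation of size $O(|I|^{\mathrm{fhw}})$. In time $O(|I|^{\mathrm{fhw}})$ they can be counted, or prepared for enumeration without repetition and with constant delay [4, 14, 15].

**Model of computation.** We work on a word RAM and, as in [11], charge constant time for hash table operations.

## 3 A Single Negative Atom

In this section $Q$ has exactly one negative atom $\neg R(\mathbf x_N)$. Put $w_0=\mathrm{fhw}(\mathcal H^\emptyset)$ and $w_1=\mathrm{fhw}(\mathcal H^{\{N\}})$, so that $\beta\text{-fhw}=\max\{w_0,w_1\}$.

### 3.1 The Size of Factorized Representations

**Theorem 3.1.**

1. *For every query with one negative atom, $Q(I)$ has a factorized representation of size $O(|I|^{w_0+1})$.*
2. *For every integer $j\ge2$ and every $\varepsilon>0$, there is such a query with $w_0=j$ and $w_1\le2$, and there are arbitrarily large instances $I$, for which every factorized representation of $Q(I)$ has size $\Omega(|I|^{j+1-\varepsilon})$.*

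*Proof of (1).* We use the standard partition by first point of departure [12]. Let $y_1,\dots,y_r$ be the variables of $R$. For every $i<r$ and every length-$i$ prefix $p$ of a tuple of $R$, including the empty prefix, fix $(y_1,\dots,y_i)=p$. Restrict $y_{i+1}$ to the values $c$ for which $(p,c)$ is not a prefix of a tuple of $R$.

These $O(|I|)$ cases partition the complement of $R$. Each case only imposes unary filters on the positive relations, so it has a representation of size $O(|I|^{w_0})$. Take their union. ∎

For part (2), let $r>j$ and consider

$$Q_{j,r}(a_1,\dots,a_j,u_1,\dots,u_r)\leftarrow\bigwedge_{i\le j,\ \ell\le r}A_{i\ell}(a_i,u_\ell)\wedge\neg R(u_1,\dots,u_r).$$

The bags $\{a_1,\dots,a_j,u_\ell\}$ show that $w_0\le j$. Equality holds because every decomposition of a complete bipartite graph has a bag containing a whole side. The bags $\{u_1,\dots,u_r,a_i\}$ show that $w_1\le2$.

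**Intuition.** Choose the relations at random, with about $|I|$ values for each $a_i$. A gate that leaves many choices for the $u$-variables, both inside and outside it, must nearly determine $(a_1,\dots,a_j)$. Each of the roughly $|I|^j$ such tuples therefore needs its own subcircuit for avoiding $R$. Since $R$ is random, each subcircuit has size roughly $|I|$. Appendix A gives the proof.

### 3.2 Enumerating without Factorizing

**Theorem 3.2.** *A query with one negative atom can be enumerated with constant delay after $O(|I|^{\max\{w_0,\,w_1+1\}})$ preprocessing.*

Let $J=Q^\emptyset(I)$, which we may assume nonempty. Call $t\in J$ *blocked* if $t|_N\in R$. We arrange $J$ in an implicit tree of bounded degree, as in reverse search [3]. We then use the other completion to find the places where this tree leaves the blocked tuples.

**Linked lists.** An optimal elimination order for $\mathcal H^\emptyset$ arranges the variables in a rooted forest. Each variable $v$ has a *key* $K_v$ consisting of proper ancestors, and $K_v\subseteq K_{v'}\cup\{v'\}$ if $v'$ is its parent. The sets $K_v\cup\{v\}$ are the bags of a decomposition of width $w_0$.

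In time $O(|I|^{w_0})$ we compute the projection of $J$ onto each bag. We store it as a table mapping key tuples to nonempty doubly linked lists of values of $v$. The tuples of $J$ are exactly those obtained by choosing values from these lists, top-down. Order the variables in preorder, and let $T_v$ be the subtree of $v$.

**A tree on $J$.** The *rank* of $v$ in $t$ is the position of $t(v)$ in its list, counted from zero. Let $t^0$ be the tuple with all ranks zero. For $t\ne t^0$, let $v(t)$ be the last variable of nonzero rank.

To obtain the *predecessor* of $t$, lower the rank of $v=v(t)$ by one and give the proper descendants of $v$ rank zero in their new lists. Variables outside $T_v$ keep their values and ranks, since their keys avoid $T_v$. The rank sum drops by one, so this defines a tree on $J$ rooted at $t^0$. A tuple has at most one child per variable, and its predecessor and children can be computed in constant time.

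**Seeds.** Define a relation of size $O(|I|^2)$ by

$$R^+=\bigcup_v\ \pi_{N\cap T_v}R\times\pi_{N\setminus T_v}R.$$

A tuple $t\in J$ is a *seed* if at least one of the following holds:

- (a) $t=t^0$ and $t$ is not blocked;
- (b) $t\ne t^0$ and $t|_{N\cap T_v}\notin\pi_{N\cap T_v}R$, where $v=v(t)$;
- (c) $t|_N\in R^+\setminus R$.

No seed is blocked, and each condition can be tested in constant time.

**Lemma 3.3.** *An unblocked tuple with a blocked predecessor is a seed.*

*Proof.* Let $v=v(t)$. The tuple $t$ agrees with its predecessor outside $T_v$, so $t|_{N\setminus T_v}\in\pi_{N\setminus T_v}R$. If (b) fails, then $t|_N\in R^+$. Since $t$ is unblocked, (c) holds. ∎

*Proof of Theorem 3.2.* We first enumerate the seeds.

For type (b), fix $v$. The condition $v(t)=v$ says that $v$ has nonzero rank and all later variables have rank zero. Under this condition, the list node of $v$ determines $t|_{T_v}$, so (b) is a constant-time test on that node. All these conditions are filters on the stored bag relations. The resulting acyclic join can be prepared for constant-delay enumeration in time $O(|I|^{w_0})$.

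For type (c), split $R^+\setminus R$ into $O(|I|)$ parts of size at most $|I|$. Preprocess the completion $Q^{\{N\}}$ with each part in place of $R$, and discard the parts with no answers. This takes time $O(|I|^{w_1+1})$.

A union of constantly many sets, each with constant-delay enumeration and constant-time membership tests, can be enumerated without repetition and with constant delay [10]. Hence so can the seeds.

From each seed, run a depth-first search that enters only unblocked children that are not seeds. By Lemma 3.3 and condition (a), every answer is reached from exactly one seed, namely its nearest seed ancestor (possibly itself). Output tuples of even search depth on entry and those of odd depth on exit [20]. Each move takes constant time, so the delay is constant. ∎

**Example 3.4.** For $Q_{j,r}$ with $j\ge3$, the preprocessing time is $O(|I|^j)$, which matches $\beta\text{-fhw}$.

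By comparison, $\mathrm{sfhow}\ge j+1-j/r$. If some $a_i$ is eliminated first, its bag in $\mathcal H^\emptyset$ contains $r$ pairwise nonadjacent variables. If some $u_\ell$ is eliminated first, its bag in $\mathcal H^{\{N\}}$ contains all variables. In that case, weights $1/r$ on the $u$'s and $1-1/r$ on the $a$'s form a fractional independent set of weight $j+1-j/r$.

## 4 Cliques in Signed Graphs

Theorem 3.2 shows that a large factorized size need not obstruct enumeration. We now give a reduction that applies to every algorithm. Like the cycles of [11], the queries are signed graphs.

**Theorem 4.1.** *Let $L\ge1$ and $k=9L$. There is a query $Q_L$ with only binary atoms, $3L$ of them negative, such that:*

1. *$\beta\text{-fhw}(Q_L)\le3L+30$.*
2. *Given a $k$-partite graph $G$ with $n$ vertices per part, one can build in time $O(n^6)$ an instance $I$ of size $\Theta(n^{120/43})$. Projection onto $k$ fixed variables is a bijection from $Q_L(I)$ to the $k$-cliques of $G$.*
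3. *Some positive relations of $I$ are copies of the edge sets between two parts of $G$. All other relations depend only on $n$.*

By adding isolated vertices, we may assume that $n=2^{43b}$ for a sufficiently large integer $b$. Set

$$d=60b,\qquad m=2^{2d}=n^{120/43},\qquad g=\lfloor2^{13.6b}\rfloor.$$

### 4.1 A Block with One Negative Edge

A *hub* is a string in $\{0,1\}^{2d}$. Each *label* $u\in[g]$ has a set $P_u\subseteq[2d]$ of $d$ positions. A *left view* consists of a label $u$ and an assignment of bits to $P_u$. A *right view* consists of a label $v$ and an assignment of bits to $[2d]\setminus P_v$. The *content* of a view is its string of $d$ bits, in order of position.

Let $F$ contain the pairs of a left view and a right view that have different labels and agree on their common positions. For two views of the same hub, $\neg F$ thus says that the labels are equal.

Views with labels $u$ and $v$ together assign all positions outside $P_v\setminus P_u$. Therefore

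$$|F|=m\sum_{u\ne v}2^{-|P_v\setminus P_u|}. \tag{2}$$

**Lemma 4.2.** *For large $b$, sets $P_1,\dots,P_g$ with $|F|\le m$ can be found in time $O(m^2)$.*

**Intuition.** A hub with two views joined by $\neg F$ has $gm$ solutions. Yet both completions of this block can be cut at cost $m$. Without the negative atom, the hub separates the views. With the atom made positive, the pair of views has at most $m$ values. We will collect the extra factor from many blocks at once.

**Example 4.3.** In miniature, take two-bit hubs with $P_1=\{1\}$ and $P_2=\{2\}$. A left and a right view with different labels read the same bit, so $|F|=4$. There are four hubs, but the block has eight solutions.

A hub does not reveal which label was used to split it. We will combine three blocks so that each label can be recovered from the other two, using the Ruzsa–Szemerédi construction [17].

**Lemma 4.4.** *For large $b$, one can find in time $O(m^2)$ a set $\mathcal T\subseteq[g]^3$ of size $2^{27b}$ with the following property. If $u\in[g]^3$, and for each $p\in\mathbb Z_3$ the triple $t_p\in\mathcal T$ agrees with $u$ outside coordinate $p$, then $t_0=t_1=t_2=u$.*

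Both lemmas are proved in Appendix B. We give the elements of $\mathcal T$ distinct *names* in $\{0,1\}^{27b}$.

### 4.2 Building the Query

A *module* has the following variables for each $p\in\mathbb Z_3$. Each variable lies on one of three *sides*, also indexed by $\mathbb Z_3$.

| Variables | Domain | $\log_2$ of domain size | Side |
|---|---|---|---|
| $a_p$ | hubs | $120b$ | $p$ |
| $x_p$ | left views | $\le73.6b$ | $p+1$ |
| $y_p$ | right views | $\le73.6b$ | $p-1$ |
| $x'_p$ and $y'_p$ | left and right views, respectively | $\le73.6b$ | $p$ |
| three *chunks* for each of these four views | $\{0,1\}^{40b}$ | $40b$ | chosen in Lemma 4.6 |
| $t_p$ | $\mathcal T$ | $27b$ | $p$ |
| *outputs* $o_{p,i}$, $i\in[3]$ | $\{0,1\}^{43b}$ | $43b$ | $p$ |
| *outputs* $o'_{p,i}$, $i\in[3]$ | $\{0,1\}^{43b}$ | $43b$ | $p+1$ |

Its binary atoms are as follows.

1. **Views.** Let $z\in\{x_p,y_p,x'_p,y'_p\}$, and let $c$ be its $i$-th chunk. One atom says that $c$ is the $i$-th third of $a_p$. Another says that $c$ and $z$ agree on their common positions.
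2. **Negation.** The atom $\neg F(x_p,y_p)$.
3. **Labels.** Four atoms compare $t_p$ with the views on its side. Coordinate $p-1$ of $t_p$ is the label of $x_{p-1}$. Coordinate $p+1$ is the label of $y_{p+1}$. Coordinate $p$ is the label of both $x'_p$ and $y'_p$.
4. **Outputs.** Split names into nine pieces of length $3b$, indexed by the pairs $(p,i)$. Three atoms say that $o_{p,i}$ is the concatenation of:
   - the $i$-th third of the content of $x'_p$;
   - the $i$-th third of the content of $y_{p+1}$;
   - piece $(p,i)$ of the name of $t_p$.

   Three more atoms define $o'_{p,i}$ in the same way from $x_p$, $y'_{p+1}$ and $t_{p+1}$, again using piece $(p,i)$.

The query $Q_L$ has $L$ disjoint modules. Associate the $9L$ pairs $(o_{p,i},o'_{p,i})$ with the parts of $G$, and identify each part with $\{0,1\}^{43b}$. The outputs on any one side belong to distinct parts. We add a last family of atoms.

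5. **Edges.** Every two outputs on the same side, in the same module or not, are joined by a positive atom holding the edges of $G$ between their parts.

### 4.3 Analysis

**Lemma 4.5.** *In every solution of atoms 1–4 of a module, $o'_{p,i}=o_{p,i}$. The nine outputs $o_{p,i}$ give a bijection from these solutions to $(\{0,1\}^{43b})^9$.*

*Proof.* By atoms 1, each view agrees with its hub. Hence $x_p$ and $y_p$ agree on their common positions, and atom 2 forces them to have the same label $u_p$.

By atoms 3, each $t_p$ agrees with $u=(u_0,u_1,u_2)$ outside coordinate $p$. Lemma 4.4 gives $t_0=t_1=t_2=u$. It follows that $x'_p=x_p$ and $y'_p=y_p$, and then that $o'_{p,i}=o_{p,i}$.

A solution is thus determined by $u\in\mathcal T$ and the three hubs, and every such choice gives a solution. For fixed $u$, the hubs correspond bijectively to the six contents of the views $x_p,y_p$. The nine outputs are a rearrangement of these $360b$ bits and the $27b$ bits of the name of $u$. ∎

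**Lemma 4.6.** *Every completion of $Q_L$ has a tree decomposition in which each bag is covered by at most $3L+30$ edges.*

*Proof.* Fix $S\subseteq\mathcal E^-$. In module $\ell$, define a set $Z_\ell$ and the sides of the chunks as follows, for each $p$.

- If the atom on $(x_p,y_p)$ is not in $S$, put $a_p$ in $Z_\ell$. Put each chunk of $a_p$ on the side of its view.
- If the atom is in $S$, put $x_p$ and $y_p$ in $Z_\ell$. Put all twelve chunks of $a_p$ on side $p$.

Each $Z_\ell$ is covered by three edges of $\mathcal H^S$. Let $Z=\bigcup_\ell Z_\ell$.

Every edge of $\mathcal H^S$ that avoids $Z$ lies within one side. For atoms 3–5 this follows from the table. For atoms 1 it follows from the two cases above. An atom 2 that is present in $\mathcal H^S$ lies inside $Z$.

Let $V_{p,\ell}$ be the variables of module $\ell$ that are on side $p$ and outside $Z$. It contains at most one hub, four views, eighteen chunks, one triple and six outputs, so $|V_{p,\ell}|\le30$. Let $O_{p,\ell}$ be its six outputs. Three edge atoms cover $O_{p,\ell}$.

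Take $Z$ as the root bag. For each side $p$, attach a path $B_{p,1},\dots,B_{p,L}$, where

$$B_{p,\ell}=\bigcup_{i<\ell}O_{p,i}\ \cup\ V_{p,\ell}\ \cup\ \bigcup_{i\ge\ell}Z_i.$$

An edge within module $\ell$ lies in some $B_{p,\ell}$. An edge between modules joins outputs on one side $p$, so it lies in $B_{p,L}$.

A variable of $Z$ occurs in the root and in an initial segment of each path. An output occurs in a final segment of one path. Every other variable occurs in one bag. So this is a tree decomposition.

The root is covered by $3L$ edges, and $B_{p,\ell}$ by at most $3(\ell-1)+30+3(L-\ell+1)=3L+30$ edges. ∎

*Proof of Theorem 4.1.* Part (1) is Lemma 4.6, and part (3) holds by construction.

For part (2), each part of $G$ has outputs on two of the three sides, so any two parts meet on some side. By Lemma 4.5, the answers are therefore in bijection with the $k$-cliques, through the unprimed outputs.

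Each hub–chunk relation has exactly $m$ tuples, and $|F|\le m$. No remaining atom contains a hub or two views, so each has at most $2^{(73.6+43)b}\le m$ tuples. Thus $|I|=\Theta(m)$. Scanning the product of the two domains for each atom, and applying Lemmas 4.2 and 4.4, takes time $O(m^2)=O(n^6)$. ∎

### 4.4 Consequences

Applying (1) to $Q_L$ counts $k$-cliques in time

$$O(m^{3L+30})=O(n^{40k/43+84}).$$

The algorithm only counts the answers to $2^{3L}$ positive joins and takes a signed sum. Yet $40/43<0.931$, whereas the reduction of [13] combined with Strassen's algorithm [18] gives the coefficient $(\log_2 7)/3>0.935$. Later matrix multiplication algorithms are faster still. The comparison shows that inclusion–exclusion over completions already contains a fast matrix multiplication algorithm.

**Corollary 4.7.** *For every $L$, the following need size $\Omega(|I|^{3.225L}/\mathrm{polylog}\,|I|)$, although $\beta\text{-fhw}(Q_L)\le3L+30$:*

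1. *factorized representations of $Q_L(I)$, on arbitrarily large instances;*
2. *monotone Boolean circuits deciding $Q_L(I)\ne\emptyset$, when the inputs indicate the tuples of the edge relations and the other relations are fixed as in Theorem 4.1.*

*Proof.* Given an $n$-vertex graph, let each part of $G$ be a copy of its vertex set, and join copies of adjacent vertices in different parts. Then $n^k=\Theta(|I|^{43k/120})=\Theta(|I|^{3.225L})$.

For fixed $k$, there are arbitrarily large $n$-vertex graphs whose ordered $k$-cliques need factorized size $\Omega(n^k/\log^{3k-1}n)$ [6, Theorem 7 and Lemma 8]. Projection does not increase factorized size [6, Lemma 5]. This proves (1).

A circuit as in (2) becomes a monotone circuit for $k$-Clique after identifying some inputs and setting others to zero. For fixed $k$, such circuits have size $\Omega(n^k/\log^k n)$ [2]. ∎

The gap is positive for $L\ge134$ and grows linearly in $L$. Submodular width is at most $\mathrm{fhw}$. So no signed width that bounds the exponent of factorized size can always be at most the largest submodular width of a completion, even for signed graphs.

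**Corollary 4.8.** *Let $k=9L$.*

1. *If $Q_L$ has constant-delay enumeration after $O(|I|^{\beta\text{-fhw}})$ preprocessing, then the $k$-cliques of an $n$-vertex graph have constant-delay enumeration after $O(n^{40k/43+84})$ preprocessing.*
2. *Give the positive tuples additive weights. If a minimum-weight answer to $Q_L$ can be found in time $O(|I|^{\beta\text{-fhw}})$, then a minimum-weight $k$-clique can be found in time $O(n^{40k/43+84})$.*

*Proof.* Number the vertices and take $k$ copies of them. For $i<i'$, join $v$ in part $i$ to $v'$ in part $i'$ if $v<v'$ and $vv'$ is an edge. Each clique then appears exactly once. Apply Theorem 4.1. For (2), put the edge weights on one atom for each pair of parts, and give all other tuples weight zero. ∎

## 5 Related Work

**Conjunctive queries with negation.** The closest work is that of Frisk and Koutris [11] and Capelli et al. [8]. The lower bounds of [8] concern a prescribed order and are inherited from a completion. Ours allow all orders and exceed the cost of every completion. For signed-acyclic queries, Zhao et al. [22] show that aggregation without subtraction costs at most an inverse Ackermann factor more than linear time.

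**Factorized representations.** Olteanu and Závodný [15] introduced these representations for query results. Appendix A builds on the method of Berkholz and Vinall-Smeeth [6], who classify gates using the absence of large bicliques. We add an encoding argument that charges for the negative relation once per tuple $(a_1,\dots,a_j)$. Recent work [23] shows that complementing deterministic circuits can cause a superpolynomial blow-up. That result concerns a growing number of variables, whereas we compare exponents for a fixed query.

**Matrix multiplication.** Our block is a restriction of a power of the tensor in Strassen's laser method [19]. Rotating three copies also comes from [19], and the use of progression-free sets follows Coppersmith and Winograd [9]. Subtracting corrections from an aggregated product goes back to Pan [16]. Valiant [21] showed that a single subtraction can be very powerful. What our construction adds is that the correction terms are exactly the join results removed by one small negated relation.

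**Weighted cliques and listing.** Alman and Vassilevska Williams [1] recently refuted the Zero-Weight and Min-Weight $k$-Clique hypotheses, through an $O(n^{2.9983})$ algorithm for Exact Triangle. Subsequent work treats triangle listing [24]. We therefore make no assumption that brute force is optimal for the tasks in Corollary 4.8. We know of no algorithm reaching exponent $40k/43+O(1)$ for either.

## 6 Conclusion

A query with negation can be harder to factorize than all of its completions. The worst-case gap in the exponent approaches one for a single negative atom, and is unbounded for signed graphs. Enumeration sometimes avoids the gap, but avoiding it for every query would give constant-delay $k$-clique enumeration after $n^{40k/43+O(1)}$ preprocessing. For one negative atom, we leave open whether enumeration can always attain $\beta\text{-fhw}$ when $|w_0-w_1|<1$.

## A Missing Proof from Section 3

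We prove Theorem 3.1(2). Choose an integer $h\ge1$ with $(j+1)/(h+1)<\varepsilon$, and use $Q_{j,r}$ with $r=h(j+1)+1$. For large $q$, put

$$M=q^h,\qquad s=\lceil3\log_2M\rceil,\qquad c=2^{-(j+1)r}.$$

Note that $q^r=qM^{j+1}$. The *word* of an answer is its projection onto $u_1,\dots,u_r$.

**The instance.** Let $A\subseteq[M]\times[q]$ contain each pair independently with probability $1/2$, and use $A$ for every positive atom. Let $R$ consist of $M$ independent uniform samples from $[q]^r$. For $\mathbf a\in[M]^j$, let $B(\mathbf a)$ be the set of words that satisfy the positive atoms together with $\mathbf a$.

Below we describe certain sets of words by bit strings, using a decoding rule that does not depend on $R$. With probability tending to one, the following all hold.

- **(P1)** $A$ contains no $s\times s$ biclique. The failure probability is at most $M^{2s}2^{-s^2}$.
- **(P2)** $|B(\mathbf a)|\ge cq^r$ for every $\mathbf a$. By a Chernoff bound, the entries of $\mathbf a$ have at least $q/2^{j+1}$ common neighbors, except with probability $\exp(-\Omega(q))$. There are only $M^j$ choices of $\mathbf a$.
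- **(P3)** Every set of at least $cq^r/2$ words that has a description of at most $cM/4$ bits meets $R$. The failure probability is at most $2^{cM/4+1}\exp(-cM/2)$.

Fix such an instance, so that $|I|=\Theta(M^{1+1/h})$. Consider a representation with $W$ wires, all reachable from the root. We show that $W\ge M^{j+1}/\mathrm{polylog}\,M$, and may assume $W\le M^{j+1}$.

**Contexts.** Let $\mathrm{rel}(\gamma)$ be the relation computed at gate $\gamma$. Let $\mathrm{ctx}(\gamma)$ contain all tuples $t$ on the remaining variables such that $\{t\}\times\mathrm{rel}(\gamma)\subseteq Q(I)$. Two inclusions follow from the definition:

- if $\gamma'$ is a child of a union $\gamma$, then $\mathrm{ctx}(\gamma')\supseteq\mathrm{ctx}(\gamma)$;
- if $\gamma=\gamma'\times\gamma''$, then $\mathrm{ctx}(\gamma')\supseteq\mathrm{ctx}(\gamma)\times\mathrm{rel}(\gamma'')$.

A *proof tree* of an answer derives it from the root, using one child of each union and both children of each product. By induction from the root, the answer lies in $\mathrm{rel}(\gamma)\times\mathrm{ctx}(\gamma)$ for every gate $\gamma$ of its proof tree.

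**Three kinds of gates.** A relation is *wide* if some $u_\ell$ takes at least $s$ values in it. A gate is

- *low* if its relation is not wide;
- *middle* if its relation and its context are both wide;
- *high* if its relation is wide and its context is not.

The root is high, since (P2) gives at least $cq^r-M>s^r$ answer words. Children of low gates are low. Children of middle gates have wide contexts, so they are not high.

At a middle gate, each $a_i$ takes fewer than $s$ values in $\mathrm{rel}\times\mathrm{ctx}$. Otherwise those values, together with the values of some $u_\ell$ in the other factor, would violate (P1).

A *step* is a union gate with one of its children, or a product gate with both children. There are at most $W$ steps. Let $\Gamma(\mathbf a)$ be the set of steps that involve a middle gate and occur in a proof tree of an answer extending $\mathbf a$. Each step belongs to at most $s^j$ of these sets. We can therefore fix $\mathbf a$ such that $\Gamma=\Gamma(\mathbf a)$ satisfies

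$$|\Gamma|\le Ws^j/M^j. \tag{3}$$

**Exceptional words.** Call a word *exceptional* if it occurs in $\mathrm{rel}(\gamma')\times\mathrm{ctx}(\gamma)$ for a high union $\gamma$ with a low child $\gamma'$. Neither factor is wide, so there are at most $Ws^r$ exceptional words.

**A set with a short description.** For the gates occurring in $\Gamma$, define $\mathrm{rel}'(\gamma)\subseteq\mathrm{rel}(\gamma)$ bottom-up. At a low gate, put $\mathrm{rel}'=\mathrm{rel}$. At any other gate $\gamma$, take the union, over the steps of $\Gamma$ with parent $\gamma$, of $\mathrm{rel}'$ of the child or the product of $\mathrm{rel}'$ of the two children. Let $U$ be the set of words occurring in

$$\bigcup_{\gamma\text{ high, occurring in }\Gamma}\mathrm{rel}'(\gamma)\times\mathrm{ctx}(\gamma).$$

All these tuples are answers, so $U\cap R=\emptyset$.

We claim that $U$ contains every non-exceptional word $\mathbf u\in B(\mathbf a)\setminus R$. In a proof tree of $(\mathbf a,\mathbf u)$, descend through high gates to a high gate $\gamma$ that has no high child in the tree. If $\gamma$ is a union, its child in the tree is middle, because $\mathbf u$ is not exceptional. If $\gamma$ is a product, one child has a wide relation and is therefore middle. In both cases the step at $\gamma$ belongs to $\Gamma$.

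All gates below $\gamma$ in the tree are middle or low, and the steps at the middle ones belong to $\Gamma$. By induction from the low gates, $(\mathbf a,\mathbf u)\in\mathrm{rel}'(\gamma)\times\mathrm{ctx}(\gamma)$. This proves the claim. For large $q$, it gives

$$|U|\ge cq^r-M-M^{j+1}s^r\ge cq^r/2.$$

Projection onto the $u$-variables commutes with unions and products. So $U$ is determined by the wiring of $\Gamma$, together with the projections of $\mathrm{rel}(\gamma)$ at its low gates and of $\mathrm{ctx}(\gamma)$ at its high gates. There are at most $3|\Gamma|$ gates, and each of these projections has at most $s^r$ tuples. Listing this data describes $U$ in $O(|\Gamma|s^r\log M)$ bits.

Since $U$ avoids $R$, property (P3) gives $|\Gamma|=\Omega(M/(s^r\log M))$. With (3),

$$W=\Omega\!\left(\frac{M^{j+1}}{s^{j+r}\log M}\right)=\Omega\!\left(|I|^{j+1-\varepsilon}\right).\qquad∎$$

## B Missing Proofs from Section 4

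*Proof of Lemma 4.2.* Fix a $d$-subset $P$ of $[2d]$, and choose another $d$-subset $P'$ uniformly at random. Exactly $\binom di^2$ choices have $|P'\setminus P|=i$. Hence

$$\theta:=\mathbb E\,2^{-|P'\setminus P|}=\frac{\sum_i\binom di^2 2^{-i}}{\binom{2d}d}\le\frac{2d+1}{4^d}\left(\sum_i\binom di2^{-i/2}\right)^2=(2d+1)\left(\frac{1+2^{-1/2}}2\right)^{2d}.$$

Since $120\log_2\frac{1+2^{-1/2}}2<-27.4$, we have $g^2\theta\le(120b+1)2^{-0.2b}\le1$ for large $b$.

Choose the sets one at a time. By averaging, $P_v$ can be chosen so that

$$\sum_{u<v}2^{-|P_v\setminus P_u|}\le(v-1)\theta.$$

The sets have equal sizes, so $|P_v\setminus P_u|=|P_u\setminus P_v|$. The sum in (2) is therefore at most $g(g-1)\theta\le1$. Trying all candidates at each step takes time $g^2m\cdot\mathrm{poly}(d)=O(m^2)$. ∎

*Proof of Lemma 4.4.* Let $g'=\lfloor g/3\rfloor$. Behrend's construction [5] gives a set $D\subseteq[g']$ of size $g^{1-o(1)}$ in which $\delta+\delta'=2\delta''$ implies $\delta=\delta'=\delta''$. It can be computed in time $g\cdot\mathrm{polylog}\,g$. There are $g^{2-o(1)}\ge2^{27b}$ triples

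$$(i,\ i+\delta,\ i+2\delta),\qquad i\in[g'],\ \delta\in D.$$

Let $\mathcal T$ consist of any $2^{27b}$ of them.

Suppose each $t_p\in\mathcal T$ agrees with $u$ outside coordinate $p$. Then $u_1-u_0=\delta$, $u_2-u_1=\delta'$ and $u_2-u_0=2\delta''$ for some $\delta,\delta',\delta''\in D$. Hence $\delta=\delta'=\delta''$, and $u$ is an arithmetic progression. Two coordinates determine such a progression, so $t_p=u$ for every $p$. ∎
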